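\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{^{\top}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp growth conditions for quantile regression with fixed effects under slowly decaying serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in quantile regression with fixed effects requires a restriction on the number of individuals $n$ relative to the number of periods $T$. For $\beta$-mixing panels, Galvao, Gu and Volgushev proved unbiased asymptotic normality under geometric mixing and $n(\log T)^4/T\to0$. We extend their theorem to every summable mixing rate, and find the exact growth conditions when the mixing coefficients are $O(j^{-b})$ with $b>1$. For the standard fixed effects estimator the condition is $n=o(T^{1-1/b})$. If pairs of observations have bounded conditional densities, the exponent becomes $\min\{b/(b+1),(3b-2)/(b+2)\}$. Neither condition can be weakened. A cross-fitted estimator has the same limit distribution for $n=o(T^{\min\{s,2b-1\}})$, where $s$ is the number of bounded derivatives of the conditional density. No estimator can improve on the exponent $2b-1$.
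\end{abstract}

\section{Introduction}

Panel quantile regression (QR) describes how covariates move the distribution of an outcome while each individual keeps an unrestricted intercept (Koenker, 2004). Each intercept is estimated from only $T$ observations, so the common slope is exposed to the incidental parameter problem of Neyman and Scott (1948). In smooth nonlinear models the resulting bias has order $1/T$, and the limit distribution is centered when $n=o(T)$ (Hahn and Newey, 2004; Hahn and Kuersteiner, 2011).

For the fixed effects QR (FE-QR) estimator, Kato, Galvao and Montes-Rojas (2012) obtained a centered normal limit under $n^2(\log n)^3/T\to0$. Galvao, Gu and Volgushev (2020), henceforth GGV, weakened this to $n(\log T)^2/T\to0$ for independent data. For dependent data they require $n(\log T)^4/T\to0$, geometric $\beta$-mixing, and bounded conditional densities for pairs of observations. Galvao and Kato (2016) studied a smoothed estimator.

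Two recent papers go further. Under independence over time, Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) derive the $1/T$ bias of FE-QR and justify jackknife corrections up to $n=o(T^3)$. Chiang and Wu also cover causal processes with geometrically or polynomially decaying dependence, provided that $n/T$ is bounded. That result, the closest to ours, uses further regularity conditions on the process, which exclude lagged dependent variables.

These results leave open how much of the growth condition is dictated by serial dependence itself. Given a mixing rate, how large may $n$ be for FE-QR, and how large for the best estimator?

This paper answers both questions for every polynomial rate $\beta(j)=O(j^{-b})$, $b>1$. The conditions below are sufficient for unbiased asymptotic normality. They are also necessary if it is to hold throughout the corresponding class of models.
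\begin{center}
\begin{tabular}{lll}
\toprule
Estimator & Additional assumption & Exact condition\\
\midrule
FE-QR & none & $n=o(T^{1-1/b})$\\
FE-QR & bounded densities of pairs & $n=o(T^{\min\{b/(b+1),\,(3b-2)/(b+2)\}})$\\
best possible & density with $s\ge 2b-1$ derivatives & $n=o(T^{2b-1})$\\
\bottomrule
\end{tabular}
\end{center}
The first row is a special case of a theorem for arbitrary summable rates, which contains both FE-QR theorems of GGV and weakens their growth conditions. The second row shows that, under the assumptions of GGV with polynomial instead of geometric mixing, the usual requirement $n=o(T)$ is insufficient by a power of $T$, however large $b$ is. The third row shows that this loss is avoidable. In particular, a density with two derivatives permits $n/T\to\infty$ for every $b>1$, with no restriction on joint distributions over time other than stationarity and mixing.

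Like GGV and Volgushev, Chao and Cheng (2019), we bound the mean and the variance of the remainder separately. Like Arellano et al.\ (2026) and Chiang and Wu (2026), we write the profiled score as a rank statistic and use convexity. Decoupling an observation from distant periods also appears in GGV and in Chiang and Wu. The new step is a bound in which the probability that the decoupling fails is \emph{multiplied} by an anti-concentration factor $T^{-1/2}$. Matching examples show that nothing is lost in this bound.

Section~\ref{sec:mod} introduces the model and the two estimators. Section~\ref{sec:theo} states the results and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{The model and estimators}\label{sec:mod}

\subsection{The model}

Fix $\tau\in(0,1)$. We observe $(Y_{it},X_{it})\in\mathbb R\times\mathbb R^p$ for $i\le n$ and $t\le T$, where
\[
Y_{it}=\alpha_{i0}+X_{it}\tr\theta_0+u_{it},\qquad \P(u_{it}\le0\mid X_{it})=\tau .
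\]
The slope is called $\theta_0$ because $\beta$ is reserved for mixing coefficients. Let $f_i(\cdot\mid x)$ be the density of $u_{it}$ given $X_{it}=x$, and define
\begin{gather*}
g_i=\frac{\E[f_i(0\mid X_{i1})X_{i1}]}{\E[f_i(0\mid X_{i1})]},\qquad \xi_{it}=X_{it}-g_i,\qquad \Gamma_i=\E[f_i(0\mid X_{i1})\xi_{i1}\xi_{i1}\tr],\\
L_i=\sum_{t=1}^T\xi_{it}(\tau-\1\{u_{it}\le0\}),\qquad \bar L=\frac1{nT}\sum_{i=1}^nL_i .
\end{gather*}

\subsection{The estimators}

Write $e_{it}(\theta)=Y_{it}-X_{it}\tr\theta$ and $\rho_\tau(u)=u(\tau-\1\{u\le0\})$. The FE-QR estimator $\widehat\theta_{FE}$ is any measurable minimizer of
\[
\mathbb M(\theta)=\sum_{i=1}^n\min_{a\in\mathbb R}\sum_{t=1}^T\rho_\tau(e_{it}(\theta)-a).
\]

The cross-fitted (CF-QR) estimator depends on an integer $s\ge1$, but not on the mixing rate. Put
\[
d=1+s(s+1)/2,\qquad \kappa=(s+1)d,\qquad K=d+2\kappa-1,\qquad m=\lfloor T/(2K)\rfloor .
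\]
Divide the first $2Km$ periods into $2K$ consecutive blocks of length $m$. An \emph{assignment} is a cyclic shift of the $K$ odd blocks or of the $K$ even blocks, so there are $2K$ assignments. Call the first $d$ blocks of an assignment $B_0,\dots,B_{d-1}$, and call the other $2\kappa-1$ its pilot blocks.

Fix $i$, $\theta$ and an assignment. For $j=0,\dots,s$, take the $\lceil\tau m+j\sqrt m\rceil$-th smallest value of $e_{it}(\theta)$ in each pilot block, and let $a_j$ be the median of these values. Set
\[
H(a)=\frac1{\sqrt m}\sum_{t\in B_0}X_{it}(\tau-\1\{e_{it}(\theta)\le a\}),\qquad
G_l(a)=\frac1{\sqrt m}\sum_{t\in B_l}(\1\{e_{it}(\theta)\le a\}-\tau).
\]
Let $\Pi_1=G_1$, $\Pi_2=G_2G_3$, $\Pi_3=G_4G_5G_6$, and so on up to $\Pi_s$. Define, separately for each coordinate of $H$,
\begin{equation}\label{eq:Delta}
\Delta=\frac1{1!\,2!\cdots s!}\det\big[H(a_j),\Pi_1(a_j),\dots,\Pi_s(a_j)\big]_{j=0,\dots,s}.
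\end{equation}
Clip each coordinate of $\Delta/\sqrt m$ to $[-1,1]$ and average over the assignments. Call the result $\Psi_i(\theta)$, and let $\Psi=n^{-1}\sum_i\Psi_i$.

We solve $\Psi(\theta)\approx0$ by Newton steps with rounding, following Le Cam's discretization device. Let $\delta_k=2^{-k}T^{-1/2}$ and $k_*=\lfloor\log_4n\rfloor$, and let $[\theta]_k$ be a nearest point of $\delta_k\mathbb Z^p$. Start from $\theta^{(0)}=[\widehat\theta_{FE}]_0$. Let $\widehat\Gamma$ have columns $\{\Psi(\theta^{(0)})-\Psi(\theta^{(0)}+\delta_0\mathbf e_l)\}/\delta_0$, where $\mathbf e_1,\dots,\mathbf e_p$ are the unit vectors. With $\mathcal U(\theta)=\theta+\widehat\Gamma^{-1}\Psi(\theta)$, define
\[
\theta^{(k+1)}=[\mathcal U(\theta^{(k)})]_{k+1},\qquad
\widehat\theta_{CF}=\mathcal U(\theta^{(k_*)}),\qquad
\widehat\Omega=\frac Tn\sum_{i=1}^n\Psi_i(\theta^{(k_*)})\Psi_i(\theta^{(k_*)})\tr .
\]
If $\widehat\Gamma$ is singular, replace it by the identity matrix.

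Removing bias to higher order with products of moments from independent samples is an established idea; see Bonhomme, Jochmans and Weidner (2024) and especially Bonhomme, Jochmans, Newey and Weidner (2026). The determinant~\eqref{eq:Delta} is a version that needs no derivatives of the moment function.

\section{Asymptotic theory}\label{sec:theo}

\subsection{Basic assumptions}

Limits are taken as $T\to\infty$ and $n=n_T\to\infty$. The distributions and parameters may depend on $T$, but the constants in the assumptions may not. For random elements $U,W$, let $\beta(U;W)=\sup_E|\P_{(U,W)}(E)-(\P_U\otimes\P_W)(E)|$. The mixing coefficient of a sequence $(Z_t)$ at lag $j$ is $\sup_t\beta((Z_l)_{l\le t};(Z_l)_{l\ge t+j})$.

\begin{itemize}
\item[(A0)] Individuals are independent, and each sequence $(Y_{it},X_{it})_{t\in\mathbb Z}$ is strictly stationary.
\item[(A1)] $\|X_{it}\|\le M$ almost surely.
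\item[(A2)] For an integer $s\ge1$, $f_i(\cdot\mid x)$ and its first $s$ derivatives are bounded uniformly in $i$ and $x$.
\item[(A3)] $f_i(0\mid x)\ge f_{\min}>0$ for all $i$ and $x$.
\item[(A4)] $n^{-1}\sum_i\Gamma_i\to\Gamma$ and $(nT)^{-1}\sum_i\Var(L_i)\to\Omega$, and both limits are positive definite.
\item[(B)] The mixing coefficient of $(Y_{it},X_{it})_{t\in\mathbb Z}$ at lag $j$ is at most $\beta(j)$ for every $i$. Here $\beta(\cdot)$ is a fixed nonincreasing sequence with $\beta(0)=1$ and $\Lambda:=\sum_{j\ge1}\beta(j)<\infty$.
\end{itemize}
Two further conditions are imposed only where stated.
\begin{itemize}
\item[(B$_b$)] Condition (B) holds and $\beta(j)\le C_\beta j^{-b}$ for $j\ge1$.
\item[(J)] For $t\ne t'$, $(Y_{it},Y_{it'})$ has a density given $(X_{it},X_{it'})$, bounded uniformly in $i,t,t'$.
\end{itemize}
With $s=1$, conditions (A0)--(A4) follow from the assumptions of GGV. Condition (J) corresponds to their (D2). Conditions (B$_1$) and (B) are equivalent, since (B) implies $j\beta(j)\to0$. The regressors may include bounded functions of past outcomes. Without (J), the errors may have ties.

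We call an estimator $\widehat\theta$ \emph{unbiased asymptotically normal} if
\begin{equation}\label{eq:UAN}
\sqrt{nT}(\widehat\theta-\theta_0)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\Gamma^{-1}\Omega\Gamma^{-1}).
\end{equation}

\subsection{The fixed effects estimator}

Define
\[
q_T=\Lambda\log T+\sum_{j\ge0}\min\{1,\sqrt T\beta(j)\},\qquad
\gamma(b)=\min\Big\{\frac b{b+1},\frac{3b-2}{b+2}\Big\}.
\]

\begin{theorem}\label{th:FE}
Let (A0)--(A4) hold with $s=1$. Suppose that either
\begin{itemize}
\item[(a)] (B) holds and $nq_T^2/T\to0$; or
\item[(b)] (B$_b$) holds with $b>1$, (J) holds, and $n=o(T^{\gamma(b)})$.
\end{itemize}
Then $\widehat\theta_{FE}-\theta_0=\Gamma^{-1}\bar L+o_P((nT)^{-1/2})$, and $\widehat\theta_{FE}$ satisfies~\eqref{eq:UAN}.
\end{theorem}

Dominated convergence gives $q_T=o(\sqrt T)$, so part (a) allows $n\to\infty$ under every summable rate. Under (B$_b$) with $b>1$ we have $q_T=O(T^{1/(2b)})$, and $n=o(T^{1-1/b})$ suffices. Under geometric mixing $q_T=O(\log T)$, so Theorem~3 of GGV holds without (D2) and with $(\log T)^2$ in place of $(\log T)^4$. Under independence $q_T=1$ and the condition is $n=o(T)$, in agreement with Arellano et al.\ (2026) and Chiang and Wu (2026).

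Both polynomial conditions are exact.

\begin{theorem}\label{th:sharp}
Let $b>1$ and $\tau\in(0,1)$. There are models with $p=1$ that satisfy (A0)--(A4) for every $s$, satisfy (B$_b$), and have
\[
\liminf\P(\widehat\theta_{FE}\ge\theta_0)>1/2
\]
whenever $\liminf n/T^{1-1/b}>0$. There are also models that satisfy these assumptions and (J), and have this property whenever $\liminf n/T^{\gamma(b)}>0$. In both cases $\widehat\theta_{FE}$ fails~\eqref{eq:UAN}.
\end{theorem}

In these examples $u_{it}$ is Gaussian and independent of $X_{it}$, so the bias comes entirely from serial dependence. Hence a bias of order $1/T$, as in Chiang and Wu (2026), cannot be deduced from polynomial mixing and (J) alone. The two expressions in $\gamma(b)$ come from different examples, and they cross at $b=(1+\sqrt{17})/4$.

\begin{remark}[Idea of the proofs for FE-QR]
The score depends on whether each observation has rank below $\tau T$. Making the sample independent of one observation changes a random number $D$ of others, and the tail of $D$ is governed by $\beta$. This matters only if the rank is within $D$ of $\tau T$. A given rank has probability $O(1/T)$. Even conditionally on a failed coupling it has probability $O(T^{-1/2})$, because the rest of the sample still randomizes the rank. Taking the smaller of the two resulting bounds and summing gives $q_T$. In the examples, errors near the quantile are occasionally followed by a run of low or high errors whose direction is set by the regressor.
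\end{remark}

\subsection{The best possible growth condition}

\begin{theorem}\label{th:CF}
Let (A0)--(A4) hold with the integer $s$ used to construct $\widehat\theta_{CF}$, and let (B$_b$) hold with $b\ge1$. If $n=o(T^{\min\{s,2b-1\}})$, then $\widehat\theta_{CF}-\theta_0=\Gamma^{-1}\bar L+o_P((nT)^{-1/2})$, and $\widehat\theta_{CF}$ satisfies~\eqref{eq:UAN}. Moreover, $\widehat\Gamma\to\Gamma$ and $\widehat\Omega\to\Omega$ in probability.
\end{theorem}

The case $s=b=1$ restores the condition $n=o(T)$ under the smoothness assumed by GGV and summable mixing alone. It also supplies consistent standard errors for Theorem~\ref{th:FE}. The final result shows that the exponent $2b-1$ is optimal, even for infinitely smooth densities.

\begin{theorem}\label{th:lower}
Let $b>1$ and $\tau\in(0,1)$. There is $c>0$ with the following property. For every sequence $n_T\to\infty$ there are finite families $\mathcal P_T$ of models with $p=1$ such that:
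\begin{itemize}
\item[(i)] every sequence of models from $\mathcal P_T$ satisfies (A0)--(A4) for every $s$, (B$_b$) and (J), with common constants and common $\Gamma,\Omega$;
\item[(ii)] for all large $T$ and every estimator $\widetilde\theta$, there is a model in $\mathcal P_T$ under which one of the events $\{\widetilde\theta-\theta_0\ge cT^{-b}\}$ and $\{\widetilde\theta-\theta_0\le-cT^{-b}\}$ has probability at least $1/2$.
\end{itemize}
Consequently, if $\liminf n/T^{2b-1}>0$, no estimator satisfies~\eqref{eq:UAN} along all these sequences.
\end{theorem}

\begin{remark}[Idea of the proofs for the optimal condition]
For independent blocks, the conditional mean of~\eqref{eq:Delta} is Cramer's rule for polynomial extrapolation of the slope score to the true intercept. The extrapolation error is $O(T^{-(s+1)/2})$, and treating the blocks as independent costs $O(T^{-b})$. The second cost is unavoidable. A fraction $T^{-b}$ of individuals may spend the whole sample in a rare regime, and they then look like individuals with a different intercept.
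\end{remark}

\section{Conclusion}\label{sec:conc}

The mixing rate determines how wide a panel can be before quantile regression inference loses its centering. For polynomial rates we have found this width for FE-QR and, for sufficiently smooth densities, for the best estimator. The difference is large: when $b=2$, FE-QR requires $n=o(T^{2/3})$ even under (J), while $n=o(T^3)$ is attainable.

We do not claim that the exponent $s$ in Theorem~\ref{th:CF} is optimal when $s<2b-1$, and we have not treated the minimum distance estimator of GGV. The CF-QR estimator uses many blocks and serves to establish attainability. Its finite sample behavior has not been examined.

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112.
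\item Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\item Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 210--216.
\item Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{J. Econometrics} 218, 178--215. arXiv:1807.11863.
\item Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. \emph{J. Econometrics} 193, 92--112.
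\item Goldstein, S. (1979). Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 193--204.
\item Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. \emph{Econometric Theory} 27, 1152--1191.
\item Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\item Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\item Kato, K., A. F. Galvao and G. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{J. Econometrics} 170, 76--91.
\item Koenker, R. (2004). Quantile regression for longitudinal data. \emph{J. Multivariate Anal.} 91, 74--89.
\item Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
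\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Volgushev, S., S.-K. Chao and G. Cheng (2019). Distributed inference for quantile regression processes. \emph{Ann. Statist.} 47, 1634--1662.
\end{description}}

\appendix
\section{Appendix}

Unless stated otherwise, (A0)--(A4) and (B) hold, $T$ is large, and $\theta$ is deterministic with $\|\theta-\theta_0\|\le AT^{-1/2}$ for an arbitrary fixed $A$. The constants $c,C$ may depend on $A,p,\tau,s$ and on the constants in the assumptions, including $\beta(\cdot)$. All $o$, $o_P$ and uniform integrability statements are uniform in $i$ and in such $\theta$. When treating one individual we drop $i$ and take $\alpha_{i0}=0$. A sequence is called \emph{mixing} if its coefficients are at most $\beta(j)$; it need not be stationary.

Let $F_\theta$ be the distribution function of $e_t(\theta)$, and put
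\[
V_t=F_\theta(e_t(\theta)),\qquad h_\theta(v)=\E[\xi_t(\tau-\1\{V_t\le v\})].
\]
Then $V_t$ is uniform on $(0,1)$ and $e_t(\theta)=F_\theta^{-1}(V_t)$ almost surely. So the $V_t$ and the $e_t(\theta)$ are ordered alike, and $e_t(\theta)\le a$ if and only if $V_t\le F_\theta(a)$. For a given sample, $N(v)$ counts the $V_t\le v$ and $V_{(k)}$ is the $k$-th order statistic.

\subsection{Technical results used in the proofs}

We use the maximal coupling theorem of Goldstein (1979) and Berbee (1979); see Rio (2017, Chapter~5). Let $W,Z_1,\dots,Z_m$ take values in Polish spaces. Then there is a copy $(Z_j^*)$ of $(Z_j)$, independent of $W$, such that
\begin{equation}\label{eq:gold}
\P(Z_l^*\ne Z_l\text{ for some }l\ge j)\le\beta(W;(Z_l)_{l\ge j})\quad\text{for every }j .
\end{equation}
The copy is a function of $W$, $(Z_j)$ and an independent uniform variable. The following five lemmas are proved in Appendix~\ref{app:B}.

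\begin{lemma}\label{lem:couple}
Let $Z_1,\dots,Z_m$ be mixing.
\begin{itemize}
\item[(i)] The part after any given time can be replaced by a copy independent of the part up to that time. The expected number of changed positions is at most $\Lambda$.
\item[(ii)] Let $B$ be an interval of at most $\ell$ periods. There is a copy of the whole sequence that is independent of $(Z_t)_{t\in B}$ and differs from the original in $D$ positions, where $\P(D>R/2)\le3\beta(\lfloor R/8\rfloor)$ for $R\ge4\ell$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:mom}
Let $\zeta_1,\dots,\zeta_m$ be mixing and centered, with $|\zeta_t|\le1$ and sum $\Sigma$.
\begin{itemize}
\item[(i)] If $\max_t\E|\zeta_t|\le\eta$, then $\E\Sigma^2\le4m\sum_{j\ge0}\min\{\eta,\beta(j)\}$. The series is bounded and tends to zero as $\eta\to0$.
\item[(ii)] $\P(|\Sigma|\ge\lambda)\le C_r\{(m/\lambda^2)^r+m\lambda^{-1}\beta(\lfloor\lambda/(4r)\rfloor)\}$ for all $\lambda>0$ and integers $r\ge1$.
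\item[(iii)] $\Sigma^2/m$ is uniformly integrable over all $m$ and all such sequences. Under (B$_b$) with $b\ge1$, $\E|\Sigma|^{2b}\le Cm^b$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:h}
There is a fixed interval $I=[\tau-c_0,\tau+c_0]\subset(0,1)$ on which $F_\theta'\circ F_\theta^{-1}\ge f_{\min}/2$. Also $|F_\theta^{-1}(\tau)|\le C\|\theta-\theta_0\|$. For all $v\in[0,1]$,
\begin{align}
\|h_\theta(v)+\Gamma_i(\theta-\theta_0)\|&\le C(|v-\tau|^2+\|\theta-\theta_0\|^2),\label{eq:h1}\\
\Big\|h_\theta(v)-h_\theta(\tau)-\sum_{r=1}^sc_r(\theta)(v-\tau)^r\Big\|&\le C|v-\tau|^{s+1},\label{eq:h2}
\end{align}
for some bounded vectors $c_r(\theta)$.
\end{lemma}

\begin{lemma}\label{lem:order}
Consider a mixing sample of size $m$ in which each $(V_t,X_t)$ has its stationary law.
\begin{itemize}
\item[(i)] $\E(V_{(k)}-k/m)^2\le C/m$ for $1\le k\le m$.
\item[(ii)] Let $|a(\cdot)|\le C$ and $\mathbb G(v)=m^{-1/2}\sum_t(a(X_t)\1\{V_t\le v\}-\E[a(X_t)\1\{V_t\le v\}])$. For fixed $A'$, $\sup_{|v-\tau|\le A'/\sqrt m}|\mathbb G(v)-\mathbb G(\tau)|=o_P(1)$ as $m\to\infty$.
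\item[(iii)] If $k=\tau m+O(\sqrt m)$, then $N(V_{(k)})=k+o_P(\sqrt m)$ and $mV_{(k)}-k=\tau m-N(\tau)+o_P(\sqrt m)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:cf}
There are $c,\omega_0,m_0>0$ such that, for $m\ge m_0$ consecutive observations of the stationary sequence, $v\in I$ and $|\omega|\le\omega_0$,
\[
|\E e^{\mathrm i\omega N(v)}|\le\exp(-c\min\{m\omega^2,1\}).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:FE}}

Attach i.i.d.\ uniform variables, independent of the data, to the observations and use them to break ties. This does not change the mixing coefficients. Let $r_t$ be the resulting rank of $V_t$ among $V_1,\dots,V_T$. With $\langle x\rangle=\min\{1,\max\{0,x\}\}$ and $k=\lceil\tau T\rceil$, put
\[
w_t=\langle\tau T-r_t+1\rangle,\qquad S_i(\theta)=\sum_tX_t(\tau-w_t)=\sum_t\xi_t(\tau-w_t).
\]
Here $w_t=1$ if $r_t<k$, $w_t=0$ if $r_t>k$, and $\sum_tw_t=\tau T$. For all $a$ and $\theta'$,
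\[
\sum_t\rho_\tau(e_t(\theta')-a)\ge\sum_t(\tau-w_t)e_t(\theta'),
\]
with equality when $\theta'=\theta$ and $a$ is the $k$-th smallest residual. Hence $-\sum_iS_i(\theta)$ is a subgradient of the convex function $\mathbb M$ at $\theta$.

\begin{lemma}\label{lem:mean}
We have $\|\E S_i(\theta)+T\Gamma_i(\theta-\theta_0)\|\le Cq_T$. Under (J) and (B$_b$) with $b>1$, the same bound holds with $T^{(1-\gamma(b))/2}$ in place of $q_T$.
\end{lemma}

\begin{proof}
\emph{Step 1: independent pieces.} Suppose that two samples differ in $D\ge1$ positions. The rank of each common observation moves by at most $D$, so at most $2D+1$ common observations change weight. Thus $S_i$ changes by at most $CD$.

Divide the sample into $K_0=\lceil A_0\log T\rceil$ consecutive pieces whose lengths differ by at most one. The constant $A_0$ is chosen below. Applying Lemma~\ref{lem:couple}(i) at each boundary in turn makes the pieces independent and preserves the law of each. This changes $\E S_i$ by at most $C\Lambda\log T$. From now on the pieces are independent. The new sample is still mixing.

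\emph{Step 2: anti-concentration.} Let $v\in I$. By Lemma~\ref{lem:cf}, the count over any group of at least $K_0/3$ pieces has a characteristic function $\varphi$ with
\[
|\varphi(\omega)|\le e^{-cT\omega^2}+e^{-cK_0},\qquad|\omega|\le\omega_0,
\]
where $c$ does not depend on $A_0$. Choose $A_0$ so that $e^{-cK_0}\le T^{-1/2}$. Esseen's (1966) inequality bounds every atom of a distribution by $C\omega_0^{-1}\int_{-\omega_0}^{\omega_0}|\varphi|$. So the atoms of this count are at most $CT^{-1/2}$.

Fix one piece. Let $N^\circ(v)$ be the count over the others and $T^\circ\ge T/2$ their total length. Split them into two groups of at least $K_0/3$ pieces. If $N^\circ(v)=x$, one group deviates from its mean by at least $|x-T^\circ v|/2$. Apply Chebyshev's inequality to that group and the atom bound to the other. This gives
\begin{equation}\label{eq:local}
\P(N^\circ(v)=x)\le CT^{-1/2}\min\{1,T/(x-T^\circ v)^2\},\qquad v\in I .
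\end{equation}

\emph{Step 3: decoupling.} Let $1\le\ell\le\sqrt T$ be an integer. Partition the pieces into at most $2T/\ell$ intervals of length at most $\ell$, and fix one interval $B$. Apply Lemma~\ref{lem:couple}(ii) inside the piece containing $B$, and leave the other pieces unchanged. The resulting starred sample is independent of the observations in $B$. Its count is $N^*=N^\circ+N'$, where $N'$ is the count in the copied piece. The process $N^\circ$ is independent of the original piece and its copy jointly, and hence of $D$.

For $t\in B$ put $w_t^*=\1\{V_t<V_{(k)}^*\}=\1\{N^*(V_t)<k\}$. By independence, \eqref{eq:h1} and Lemma~\ref{lem:order}(i),
\[
\E[\xi_t(\tau-w_t^*)]=\E h_\theta(V_{(k)}^*)=-\Gamma_i(\theta-\theta_0)+O(1/T).
\]
It remains to bound $\sum_t\P(w_t\ne w_t^*)$. Almost surely no starred value equals $V_t$, so $|r_t-N^*(V_t)|\le D$. Therefore
\begin{equation}\label{eq:differ}
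w_t\ne w_t^*\quad\Longrightarrow\quad|N^*(V_t)-k|\le D .
\end{equation}
If $V_t\notin I$, this requires $D\ge c_0T/3$ or $|N^*(V_t)-TV_t|\ge c_0T/3$. Both events have probability $O(1/T)$, by Lemma~\ref{lem:couple}(ii) and Chebyshev's inequality. Their total contribution is $O(1)$.

For $R\ge1$ define
\[
p_R(v)=\1\{v\in I\}\,\P\big(|N^*(v)-k|\le R\ \big|\ \text{copied piece}\big),\qquad \nu_R=\sum_{t\in B}p_R(V_t).
\]
Since $N'$ is nondecreasing, the set $\{v:|T^\circ v+N'(v)-x|\le y\}$ has length at most $2y/T^\circ$ for every $x$. Summing~\eqref{eq:local} over the at most $2R+1$ relevant integers therefore gives
\begin{equation}\label{eq:pR}
\sup_vp_R(v)\le CR/\sqrt T,\qquad\int_0^1p_R(v)\,dv\le CR/T .
\end{equation}
Let $R$ range over $2\ell,4\ell,8\ell,\dots$. Let $E_{2\ell}$ be the sure event, and let $E_R=\{D>R/2\}$ for $R\ge4\ell$. Condition on the piece and its copy, and use the smallest $R\ge D$ in~\eqref{eq:differ}. We obtain
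\begin{equation}\label{eq:dyadic}
\sum_{t\in B}\P(w_t\ne w_t^*,V_t\in I)\le\sum_R\E[\nu_R\1_{E_R}].
\end{equation}
Moreover $\E\nu_R\le C\ell R/T$, because the function $p_R$ is independent of $(V_t)_{t\in B}$.

\emph{Step 4: the general bound.} Take $\ell=1$. By~\eqref{eq:pR} and Lemma~\ref{lem:couple}(ii),
\[
\E[\nu_R\1_{E_R}]\le\frac{CR}T\min\{1,\sqrt T\beta(\lfloor R/8\rfloor)\}.
\]
Sum over $R$ and over the $T$ intervals. Since $\beta$ is nonincreasing, the total is at most $C\sum_{j\ge0}\min\{1,\sqrt T\beta(j)\}$. This proves the first claim.

\emph{Step 5: the bound under (J).} Take $\ell=\lceil T^{1/(2b+2)}\rceil$. By (J) and Lemma~\ref{lem:h}, $(V_t,V_{t'})$ has a bounded density on $I^2$ for distinct $t,t'\in B$. So $Q_R=\sum_{t\ne t'\in B}p_R(V_t)p_R(V_{t'})$ satisfies $\E Q_R\le C(\ell R/T)^2$. From $\nu_R^2\le\nu_R\sup p_R+Q_R$ we get $\nu_R\le\sup p_R+\sqrt{Q_R}$. Also $\nu_R\le\ell$ and, for $R\ge4\ell$, $\P(E_R)\le CR^{-b}$. The Cauchy--Schwarz inequality now gives
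\[
\E[\nu_R\1_{E_R}]\le C\frac{R^{1-b}}{\sqrt T}+C\frac\ell T\min\{R^{1-b/2},TR^{-b}\},\qquad R\ge4\ell .
\]
The term $R=2\ell$ is at most $C\ell^2/T$. Summing~\eqref{eq:dyadic} over the intervals yields the bound
\[
C\Big(\ell+\sqrt T\,\ell^{-b}+\sum_R\min\{R^{1-b/2},TR^{-b}\}\Big).
\]
The first two terms are $O(T^{1/(2b+2)})$. The two entries of the minimum cross at $R=T^{2/(b+2)}$. So the dyadic sum is $O(T^{(2-b)/(2+b)})$ if $b<2$, and $O(\log T)$ otherwise. Finally, $\max\{1/(2b+2),(2-b)/(2+b)\}=(1-\gamma(b))/2$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $L_i(\theta)=\sum_t\xi_t(\tau-\1\{V_t\le\tau\})$. Then $\E\|S_i(\theta)-L_i(\theta)\|^2=o(T)$ and $\Var(L_i(\theta)-L_i)=o(T)$.
\end{lemma}

\begin{proof}
Since $\1\{V_t\le v\}=\langle N(v)-r_t+1\rangle$, the differences $w_t-\1\{V_t\le v\}$ all have the same sign. Hence
\begin{equation}\label{eq:sign}
\sum_t|w_t-\1\{V_t\le v\}|=|N(v)-\tau T| .
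\end{equation}
Taking $v=\tau$ shows, by Lemma~\ref{lem:mom}(iii), that $\|S_i(\theta)-L_i(\theta)\|^2/T$ is uniformly integrable. Taking $v=V_{(k)}$ and using Lemma~\ref{lem:order} gives
\[
S_i(\theta)-L_i(\theta)=T\{h_\theta(V_{(k)})-h_\theta(\tau)\}+o_P(\sqrt T).
\]
The first term is $O_P(1)$ by~\eqref{eq:h1}, which proves the first claim. Each summand of $L_i(\theta)-L_i$ is bounded, and by Lemma~\ref{lem:h} it is nonzero with probability $O(T^{-1/2})$. Lemma~\ref{lem:mom}(i) gives the second claim.
\end{proof}

We now prove the theorem. The $L_i$ are independent and centered, and $\|L_i\|^2/T$ is uniformly integrable. By Lindeberg's theorem, $\sqrt{nT}\bar L$ converges in law to $\mathcal N(0,\Omega)$.

Let $\delta=(nT)^{-1/2}$. Under either growth condition, the bound in Lemma~\ref{lem:mean} is $o(T\delta)$. Together with Lemma~\ref{lem:var} and independence across $i$, this gives, for each fixed $z$,
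\[
\mathbb D(z):=-\frac1{nT\delta}\sum_iS_i(\theta_0+\delta z)=\Gamma z-\bar L/\delta+o_P(1).
\]
The convex function $\mathbb C(z)=\{\mathbb M(\theta_0+\delta z)-\mathbb M(\theta_0)\}/(nT\delta^2)$ has subgradient $\mathbb D(z)$. For every integer $J\ge1$, $\mathbb C(z)$ therefore lies between $J^{-1}\sum_{l=0}^{J-1}z\tr\mathbb D(lz/J)$ and $J^{-1}\sum_{l=1}^{J}z\tr\mathbb D(lz/J)$. Since $J$ is arbitrary,
\[
\mathbb C(z)=\tfrac12z\tr\Gamma z-z\tr\bar L/\delta+o_P(1).
\]
For convex functions with such a pointwise expansion, $\Gamma$ positive definite and $\bar L/\delta=O_P(1)$, any minimizer equals $\Gamma^{-1}\bar L/\delta+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). This proves the theorem.\qed

\medskip
The same argument applies with $\delta=T^{-1/2}$ and no growth condition, because $q_T=o(\sqrt T)$. Thus, for every $n\to\infty$,
\begin{equation}\label{eq:prelim}
\widehat\theta_{FE}-\theta_0=o_P(T^{-1/2}).
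\end{equation}

\subsection{Proof of Theorem~\ref{th:sharp}}

\emph{Construction.} We use three designs, each specified by integers $j$ and $r$:
\begin{center}
\begin{tabular}{cccc}
\toprule
Design & $j$ & $r$ & $q$\\
\midrule
1 & $\lceil T^{1/(2b)}\rceil$ & $j$ & $T^{1/(2b)}$\\
2 & $\lceil T^{1/(2b+2)}\rceil$ & $1$ & $T^{1/(2b+2)}$\\
3 (for $b<2$) & $\lceil T^{2/(b+2)}\rceil$ & $j$ & $T^{(2-b)/(2+b)}$\\
\bottomrule
\end{tabular}
\end{center}
Put $\ell=r+j$, $\lambda=j^{-b-1}$, $\delta=A_1(\sqrt T+j)/T$ and $W=[\tau-\delta,\tau+\delta]$. The constant $A_1\ge32$ is chosen below. In each design,
\begin{equation}\label{eq:design}
\delta\to0,\qquad\lambda\ell^2\to0,\qquad\lambda r\le\delta,\qquad\lambda rj/\delta\asymp q .
\end{equation}

Mark each integer independently with probability $\lambda$. An \emph{episode} starts at $t$ if $t$ is marked and $t-\ell+1,\dots,t-1$ are not. It occupies $t,\dots,t+\ell-1$, so episodes are disjoint. Its first $r$ periods are \emph{heads} and the other $j$ are \emph{tails}. It carries a fair sign $\epsilon$, drawn at its start. Given the marks and these signs, make the following draws independently.
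\begin{itemize}
\item At a head, $X_t=\epsilon$ and $V_t$ is uniform on $W$.
\item At a tail, $X_t$ is a new fair sign. The variable $V_t$ is uniform on $(0,\tau/2)$ if $\epsilon=1$, and on $((1+\tau)/2,1)$ if $\epsilon=-1$.
\item Elsewhere, $X_t$ is a new fair sign, and $V_t$ has the density that makes its unconditional law uniform on $(0,1)$.
\end{itemize}
Heads contribute at most $\lambda r/(2\delta)\le1/2$ to the unconditional density, and tails contribute $o(1)$. So for large $T$ the last density exists, is at most $2$, and is constant on $W$. Let $Y_t=\Phi^{-1}(V_t)-\Phi^{-1}(\tau)$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density. Individuals are independent copies of this stationary process.

\emph{The assumptions.} For each $t$, $X_t$ is a fair sign independent of $V_t$. Hence (A0)--(A3) hold with $\theta_0=0$, $g_i=0$ and $\Gamma=\phi(\Phi^{-1}(\tau))$. Given the marks, two different summands of $L_i$ are uncorrelated unless they are heads of one episode. Thus $\Var(L_i)/T=\tau(1-\tau)+O(\lambda r^2)$, and (A4) holds.

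The observation at $t$ is a function of i.i.d.\ innovations at times in $(t-2\ell,t]$. Resample all innovations at times $\le0$. Observations at times $\ge2\ell$ do not change. Those at times $\ge1$ change only if one of the two versions has a mark in $(-2\ell,0]$. So the mixing coefficient at lag $l$ is at most $4\ell\lambda\1\{l<2\ell\}\le8\cdot4^bl^{-b}$. This gives (B$_b$), with a constant free of $A_1$.

For $t\ne t'$, the density of $(V_t,V_{t'})$ is at most
\[
C+C\lambda r/\delta+\delta^{-2}\P(t\text{ and }t'\text{ are heads}).
\]
They are heads of different episodes with probability at most $(\lambda r)^2\le\delta^2$. They are heads of the same episode with probability zero in Design~2, and at most $j^{-b}\le(j/T)^2\le\delta^2$ in Design~3. Each value of $(X_t,X_{t'})$ has probability at least $(1-\lambda r)/4$. Hence Designs 2 and 3 satisfy (J).

\emph{The bias.} Let $N_0$ and $N_W$ count the sample values $V_t$ below $W$ and in $W$. Condition on the marks, the signs, the set of $t$ with $V_t\in W$, and the values outside $W$. The values in $W$ are then i.i.d.\ uniform. So each of them has expected weight $\langle(\tau T-N_0)/N_W\rangle$. Periods that are not heads have regressors independent of all ranks. Therefore
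\[
\E S_i(0)=-\sum_{t=1}^T\E\Big[\1\{t\text{ is a head}\}\,X_t\Big\langle\frac{\tau T-N_0}{N_W}\Big\rangle\Big].
\]
Changing the sign of an episode from $-1$ to $1$ leaves $N_W$ fixed and increases $N_0$ by the number of its tails in the sample. Averaging over this sign shows that every head makes a nonnegative contribution to $\E S_i(0)$. For a head $t\le T-\ell$ the increase is exactly $j$. Consider the event
\[
\mathcal E=\{|N_0-T(\tau-\delta)|\le T\delta/2,\ \ |N_0+N_W-T(\tau+\delta)|\le T\delta/2\}.
\]
On $\mathcal E$ we have $N_0+j\le\tau T\le N_0+N_W-j$ and $N_W\le3T\delta$. The clipping is then inactive for both signs, and the averaged contribution is $j/(2N_W)\ge j/(6T\delta)$.

Now resample the innovations in $(t-2\ell,t]$. The new sample has the unconditional law and is independent of whether $t$ was a head. It differs from the old one in at most $4\ell\le T\delta/4$ positions. By Lemma~\ref{lem:mom}(i) and Chebyshev's inequality, $\P(\mathcal E\mid t\text{ is a head})\ge1-C/A_1^2$ with $C$ free of $A_1$. Fix $A_1$ so that this is at least $1/2$. Since $\P(t\text{ is a head})=r\lambda(1-\lambda)^{\ell-1}$, \eqref{eq:design} gives
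\[
\E S_i(0)\ge c\lambda rj/\delta\ge c'q .
\]

\emph{Conclusion.} By Lemma~\ref{lem:var}, $(nT)^{-1/2}\sum_i\{S_i(0)-\E S_i(0)\}$ converges in law to $\mathcal N(0,\tau(1-\tau))$. If $\liminf nq^2/T>0$, it follows that $\liminf\P(\sum_iS_i(0)>0)>1/2$. On that event $\mathbb M$ has a negative subgradient at $0$, so $\widehat\theta_{FE}\ge0$. Design~1 proves the first claim. For the second, use whichever of Designs 2 and 3 is available and has the larger $q$.\qed

\begin{remark}
The failure also occurs, along a subsequence, for individuals whose laws do not depend on $T$. Choose $T_k$ with $n_{T_{k-1}}^2=o(n_{T_k})$, and give individuals $n_{T_{k-1}}<i\le n_{T_k}$ the law designed for $T_k$. At $T=T_k$, the earlier individuals contribute only $O_P(n_{T_{k-1}}\sqrt T)=o_P(\sqrt{nT})$ to the score.
\end{remark}

\subsection{Proof of Theorem~\ref{th:CF}}

Replace $b$ by $\min\{b,(s+1)/2\}$. Then $2\le2b\le s+1$, and the growth condition says that $T^{-b}=o((nT)^{-1/2})$.

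\begin{lemma}\label{lem:Psi}
We have $\E\Psi_i(\theta)=-\Gamma_i(\theta-\theta_0)+o(\|\theta-\theta_0\|)+O(T^{-b})$ and $\Var(\Psi_i(\theta)-L_i/T)=o(1/T)$.
\end{lemma}

\begin{proof}
Fix an assignment. Until the last step, assume that its $K$ blocks are independent.

\emph{Step 1: the nodes.} Let $v_j=F_\theta(a_j)$, $x_j=\sqrt m(v_j-\tau)$ and $x=(x_0,\dots,x_s)$. By Lemma~\ref{lem:order}(i), $x_j$ is the median of $2\kappa-1$ independent variables with bounded second moments. Hence $\P(|x_j|>y)\le Cy^{-2\kappa}$, and $\|x\|$ has bounded moments of every order below $2(s+1)d$. By Lemma~\ref{lem:order}(iii), in each pilot block the variable for index $j$ exceeds that for index $0$ by $j+o_P(1)$. The medians inherit this property, so $x_j-x_0=j+o_P(1)$. Consequently
\[
\mathcal V(x):=\frac{\det[1,x_j,\dots,x_j^s]_j}{1!\cdots s!}=\prod_{j<j'}\frac{x_{j'}-x_j}{j'-j}
\]
tends to $1$ in probability and in mean.

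\emph{Step 2: moments.} Given the pilot blocks, $G_l(a_j)$ has mean $x_j$, and $H(a_j)$ has mean $\sqrt mh_\theta(v_j)-g_ix_j$. These are bounded by $C(1+\|x\|)$, since $h_\theta$ is Lipschitz and $\sqrt mh_\theta(\tau)=O(1)$. Let $\zeta_l$ be the largest deviation, over the $s+1$ nodes, of the statistic of block $B_l$ from its conditional mean. Then
\[
\|\Delta\|\le C(1+\|x\|)^d\prod_{l=0}^{d-1}(1+\zeta_l).
\]
Given the pilot blocks, the $\zeta_l$ are independent. By Lemma~\ref{lem:mom}(iii) they have bounded moments of order $2b$ and uniformly integrable squares, uniformly in the nodes. With Step~1, this shows that $\E\|\Delta\|^{2b}\le C$ and that $\|\Delta\|^2$ is uniformly integrable.

\emph{Step 3: the mean.} Each term of the determinant contains exactly one factor from each of $B_0,\dots,B_{d-1}$. Its conditional mean is therefore the determinant of the conditional means:
\[
\E[\Delta\mid\text{pilot blocks}]=\frac{\det[\sqrt mh_\theta(v_j)-g_ix_j,\ x_j,\dots,x_j^s]_j}{1!\cdots s!}.
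\]
Insert~\eqref{eq:h2} in the first column. Terms of degree $1,\dots,s$ in $x_j$ are multiples of the other columns and drop out. What remains is
\[
\sqrt mh_\theta(\tau)\mathcal V(x)+O\big(m^{-s/2}(1+\|x\|)^{s+d}\big).
\]
Let $\bar\Delta$ be the clipped version of $\Delta/\sqrt m$. Clipping changes the mean by at most $C\E\|\Delta/\sqrt m\|^{2b}=O(m^{-b})$. Hence
\begin{equation}\label{eq:meanDelta}
\E\bar\Delta=(1+o(1))h_\theta(\tau)+O(m^{-b}).
\end{equation}

\emph{Step 4: linearization.} Let $\eta=H(F_\theta^{-1}(\tau))$ and $\varepsilon_l=G_l(F_\theta^{-1}(\tau))$. They have uniformly integrable squares. By Lemma~\ref{lem:order}(ii) and~\eqref{eq:h1},
\[
G_l(a_j)=x_j+\varepsilon_l+o_P(1),\qquad H(a_j)=\eta-g_ix_j+o_P(1).
\]
Add $g_i$ times the column $\Pi_1$ to the first column in~\eqref{eq:Delta}. Up to $o_P(1)$, the first column is now the constant $\eta+g_i\varepsilon_1$, and the column $\Pi_r$ is a monic polynomial of degree $r$ in $x_j$. Thus $\Delta=(\eta+g_i\varepsilon_1)\mathcal V(x)+o_P(1)$. By Step~1 and uniform integrability,
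\begin{equation}\label{eq:L2Delta}
\E\|\sqrt m\bar\Delta-(\eta+g_i\varepsilon_1)\|^2=o(1).
\end{equation}

\emph{Step 5: dependent blocks.} The blocks of an assignment are separated by at least $m$ periods. Their joint law is thus within $K\beta(m)$ of the product law in total variation. Since $\bar\Delta$ is bounded, returning to the true law changes~\eqref{eq:meanDelta} by $O(m^{-b})$. The integrand in~\eqref{eq:L2Delta} is at most $Cm$, so that expectation changes by $O(m\beta(m))=o(1)$.

The first claim now follows from~\eqref{eq:meanDelta} and~\eqref{eq:h1}. Over the $2K$ assignments, each block serves once as $B_0$ and once as $B_1$. So the average of $(\eta+g_i\varepsilon_1)/\sqrt m$ is
\[
\frac1{2Km}\sum_{t\le2Km}\xi_t(\tau-\1\{V_t\le\tau\})=L_i(\theta)/T+O(1/T).
\]
The second claim follows from~\eqref{eq:L2Delta} and Lemma~\ref{lem:var}.
\end{proof}

Fix $A\ge2\sqrt p+2$. The sets $\mathcal G_k=\{\theta\in\delta_k\mathbb Z^p:\|\theta-\theta_0\|\le A\delta_k\}$, $0\le k\le k_*$, have bounded cardinality, and $\delta_{k_*}\asymp(nT)^{-1/2}$. Put $\mathcal R(\theta)=\Psi(\theta)-\bar L+\Gamma(\theta-\theta_0)$. By Lemma~\ref{lem:Psi} and independence across $i$, uniformly in $k$ and $\theta\in\mathcal G_k$,
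\[
\E\mathcal R(\theta)=o(\delta_k),\qquad\Var\mathcal R(\theta)=o(\delta_{k_*}^2).
\]
Since $\sum_{k\le k_*}(\delta_{k_*}/\delta_k)^2\le4/3$, Chebyshev's inequality and a union bound give
\[
\max_{k\le k_*}\max_{\theta\in\mathcal G_k}\|\mathcal R(\theta)\|/\delta_k=o_P(1).
\]
By~\eqref{eq:prelim}, $\theta^{(0)}$ and all $\theta^{(0)}+\delta_0\mathbf e_l$ lie in $\mathcal G_0$ with probability tending to one. So $\widehat\Gamma\to\Gamma$ in probability. Therefore, uniformly in $k$ and $\theta\in\mathcal G_k$,
\begin{equation}\label{eq:newton}
\mathcal U(\theta)-\theta_0=\widehat\Gamma^{-1}\{\bar L+(\widehat\Gamma-\Gamma)(\theta-\theta_0)+\mathcal R(\theta)\}=\Gamma^{-1}\bar L+o_P(\delta_k).
\end{equation}
The event $\|\Gamma^{-1}\bar L\|\le A\delta_{k_*}/2$ has probability at least $1-C/A^2$, with $C$ free of $A$. On it, $\theta^{(k)}\in\mathcal G_k$ and $k<k_*$ imply
\[
\|\theta^{(k+1)}-\theta_0\|\le(A/2+\sqrt p/2+o_P(1))\delta_{k+1},
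\]
with an $o_P(1)$ term common to all $k$. By induction, $\theta^{(k_*)}\in\mathcal G_{k_*}$ with probability at least $1-C/A^2-o(1)$. Since $A$ is arbitrary, \eqref{eq:newton} gives the expansion of $\widehat\theta_{CF}$, and~\eqref{eq:UAN} follows.

For each $\theta\in\mathcal G_{k_*}$, Lemma~\ref{lem:Psi} gives $(T/n)\sum_i\E\|\Psi_i(\theta)-L_i/T\|^2\to0$. The weak law for uniformly integrable independent arrays gives $(nT)^{-1}\sum_iL_iL_i\tr\to\Omega$ in probability. As $\mathcal G_{k_*}$ has bounded cardinality, the Cauchy--Schwarz inequality shows that $\widehat\Omega$ is consistent.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{Outcomes.} Let $X_t$ be i.i.d.\ uniform on $\{0,1\}$, let $\varepsilon_t$ be i.i.d.\ standard normal, and let $D_t\in\{0,1\}$ be stationary with mean $\pi$. The three sequences are independent. With $z=\Phi^{-1}(\tau)$, put
\[
Y_t=(1+X_t)(\varepsilon_t-z)+D_t(\mu+aX_t).
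\]
The conditional $\tau$-quantile $Q_x$ given $X_t=x$ solves
\[
(1-\pi)\Phi\Big(z+\frac{Q_x}{1+x}\Big)+\pi\Phi\Big(z+\frac{Q_x-\mu-ax}{1+x}\Big)=\tau .
\]
As $X_t$ is binary, the linear quantile model holds with slope $\vartheta(\pi,a)=Q_1-Q_0$. This function is smooth near $(0,0)$, $\vartheta(0,a)=0$, and
\[
\partial_\pi Q_x\big|_{(0,0)}=(1+x)\{\tau-\Phi(z-\mu/(1+x))\}/\phi(z).
\]
Fix $\mu$ so large that $\partial_\pi\vartheta(0,0)>0$.

\emph{Three types.} Let $\lambda=T^{-b-1}$ and $\ell\in\{T,2T\}$. Consider the stationary Markov chain $(M_t)$ on $\{0,\dots,\ell\}$ that moves from each $l>0$ to $l-1$. From $0$ it moves to $\ell$ with probability $\lambda$ and otherwise stays. Its stationary probabilities are $1/(1+\lambda\ell)$ at $0$ and $\lambda/(1+\lambda\ell)$ at each other state.

An individual of \emph{type $\ell$} has $D_t=\1\{M_t>0\}$, with mean $\pi_\ell=\lambda\ell/(1+\lambda\ell)$. An individual of \emph{type $\infty$} has $D_t\equiv1$, and so has slope $a$. By the implicit function theorem we can choose $a=a_T\to0$ with $a=\vartheta(\pi_T,a)$. Types $T$ and $\infty$ then share the slope $a$. Type $2T$ has slope $a'=\vartheta(\pi_{2T},a)$. Since $\pi_{2T}-\pi_T\sim T^{-b}$, we have $a'-a\ge2cT^{-b}$ for some $c>0$.

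Let $\mathcal P_T$ consist of the model $\P'$ in which all individuals have type $2T$, and the $2^n$ models $\P_\sigma$, $\sigma\in\{T,\infty\}^n$, in which individual $i$ has type $\sigma_i$.

\emph{The assumptions.} Two independent stationary copies of the chain start in different states with probability at most $2\pi_\ell$. From any pair of states, both are at $0$ after $\ell$ steps with probability at least $(1-\lambda)^{2\ell}\ge1/2$. By coupling, the mixing coefficient at lag $j$ is at most
\[
2\pi_\ell2^{-\lfloor j/\ell\rfloor}\le4T^{-b}2^{-\lfloor j/(2T)\rfloor}\le Cj^{-b}.
\]
The same bound holds for the observations, and type $\infty$ is i.i.d. So (B$_b$) holds. Given the regimes and regressors, the outcomes are independent Gaussians, which gives (A2) and (J). For all three types $f_i(0\mid x)\to\phi(z)/(1+x)$, and the mixing coefficients at positive lags sum to $O(T^{1-b})=o(1)$. Thus (A3) holds, and $\Gamma_i$ and $\Var(L_i)/T$ have positive limits common to the three types. This proves (i).

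\emph{Observational equivalence.} Consider a path $(D_1,\dots,D_T)$ that is not identically one. It begins with $l<T$ ones followed by a zero, and this beginning is the event $M_1=l$. Its probability depends on $\ell$ only through the factor $1/(1+\lambda\ell)$. The conditional law of the rest of the path is the same for $\ell=T$ and $\ell=2T$, because any later spell of ones lasts to the end of the sample. Hence the observed law of type $2T$ is a mixture of those of types $T$ and $\infty$, with weight $(1+\lambda T)/(1+2\lambda T)$ on type $T$.

It follows that the law of the data under $\P'$ is a mixture of the laws under the $\P_\sigma$. With $\bar a=(a+a')/2$, every estimator satisfies
\[
\P'(\widetilde\theta\le\bar a)+\max_\sigma\P_\sigma(\widetilde\theta>\bar a)\ge1 .
\]
This proves (ii). If $\liminf n/T^{2b-1}>0$, then $\sqrt{nT}\,T^{-b}$ is bounded away from zero, and (ii) rules out a centered normal limit along the selected models.\qed

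\section{Proofs of technical results}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
For (i), apply~\eqref{eq:gold} with $W$ equal to the earlier part, and sum over $j$.

For (ii), take $W=(Z_t)_{t\in B}$ and group all observations by their distance $0,1,2,\dots$ from $B$. Let $U_-$ and $U_+$ be the observations at distance at least $j\ge1$ on the left and on the right. The law of $(U_-,W,U_+)$ is within $2\beta(j)$ of the product of its three marginals. The law of $(U_-,U_+)$ is within $\beta(j)$ of the product of its two marginals. So $\beta(W;(U_-,U_+))\le3\beta(j)$, and~\eqref{eq:gold} gives $\P(D>\ell+2(j-1))\le3\beta(j)$. Take $j=\lfloor R/8\rfloor+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Part (i) follows from $|\E\zeta_t\zeta_{t+j}|\le\min\{\eta,2\beta(j)\}$ and dominated convergence.

Part (ii) is a Fuk--Nagaev inequality as in Rio (2017, Chapter~6), and we include the short proof. Let $q=\lfloor\lambda/(4r)\rfloor$. If $q=0$, the bound is trivial for large $C_r$. Otherwise form consecutive blocks of length $q$, the last possibly shorter. Using~\eqref{eq:gold} one block at a time, replace the odd blocks by independent copies, each differing from the original with probability at most $\beta(q)$. Do the same for the even blocks. Then $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$, where $\E|\Sigma_3|\le2m\beta(q)$. Each of $\Sigma_1,\Sigma_2$ is a sum of independent centered terms bounded by $q$, with variance at most $Cm$. Bennett's inequality gives
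\[
\P(|\Sigma_l|\ge\lambda/4)\le2\{Cm/(\lambda q)\}^{\lambda/(4q)},\qquad l=1,2 .
\]
Here $\lambda/(4q)\ge r$ and $q\ge\lambda/(8r)$. If the base is at most one, the bound is at most $C_r(m/\lambda^2)^r$. If not, $C_r(m/\lambda^2)^r\ge1$ for large $C_r$. Markov's inequality for $\Sigma_3$ completes (ii).

Integrating (ii) with $r=2$ gives
\[
\E(\Sigma^2/m-y)_+\le C/y+C\int_{\sqrt y}^\infty\beta(\lfloor\lambda/8\rfloor)\,d\lambda,
\]
which tends to zero as $y\to\infty$. For $b>1$, take $r>b$ and integrate (ii) against $\lambda^{2b-1}$ over $[\sqrt m,m]$. This gives $\E|\Sigma|^{2b}\le Cm^b+Cm\int_0^m\lambda^{b-2}d\lambda\le Cm^b$. The case $b=1$ is (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $F(\cdot\mid x)$ be the conditional distribution function of $u_t$. Then $F_\theta(a)=\E F(a+X_t\tr(\theta-\theta_0)\mid X_t)$. By (A1) and (A2), its derivatives in $(a,\theta)$ up to order $s$ are bounded and Lipschitz. By (A3), $F_\theta'(a)\ge f_{\min}/2$ in a fixed neighborhood of $(0,\theta_0)$. Hence $F_\theta^{-1}(v)$ has the same regularity in a fixed neighborhood of $(\tau,\theta_0)$, and so does
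\[
h_\theta(v)=\E\big[\xi_t\{\tau-F(F_\theta^{-1}(v)+X_t\tr(\theta-\theta_0)\mid X_t)\}\big].
\]
At $(\tau,\theta_0)$ this function vanishes. Since $\E[\xi_tf(0\mid X_t)]=0$, its derivative there is $0$ in $v$ and $-\Gamma_i$ in $\theta$. Taylor's theorem gives both bounds for $v\in I$. Outside $I$ they hold because their left sides are bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
(i) If $|mV_{(k)}-k|>\lambda$, then $|N(v)-mv|\ge\lambda$ for one of the points $v=(k\pm\lambda)/m$ lying in $[0,1]$. Integrating Lemma~\ref{lem:mom}(ii), with $r=2$, against $2\lambda$ over $\lambda\ge\sqrt m$ gives $\E(mV_{(k)}-k)^2\le Cm$.

(ii) We may assume $a\ge0$. Cover the interval by a grid of mesh $\epsilon/\sqrt m$. The uncentered sum is monotone in $v$, and its mean is $Cm$-Lipschitz. So the supremum exceeds the maximum over the grid by at most $C\epsilon$. At each of the boundedly many grid points, $\Var(\mathbb G(v)-\mathbb G(\tau))\to0$ by Lemma~\ref{lem:mom}(i). Let $\epsilon\to0$.

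(iii) By (i), $V_{(k)}-\tau=O_P(m^{-1/2})$. By (ii) with $a=1$, the jump of $N$ at $V_{(k)}$ is $o_P(\sqrt m)$, and $N(V_{(k)})-mV_{(k)}=N(\tau)-\tau m+o_P(\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
\emph{The variance is nondegenerate.} Consider the laws of stationary $\{0,1\}$-valued mixing sequences $(\eta_t)_{t\in\mathbb Z}$ with mean in $I$. This set is weakly compact, because its constraints are closed conditions on finite-dimensional distributions. The series $\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\eta_0,\eta_j)$ converges uniformly on it. So $\sigma^2$ is continuous, and $m^{-1}\Var(\sum_{t\le m}\eta_t)\to\sigma^2$ uniformly.

Suppose that $\sigma^2=0$ for some law in this set, with mean $v$. We use Gordin's martingale decomposition. The series $\chi_t=\sum_{j\ge1}\E[\eta_{t+j}-v\mid\eta_l,\,l\le t]$ converges in $L^1$, and $d_t=\eta_t-v+\chi_t-\chi_{t-1}$ is a stationary martingale difference sequence. It satisfies $\E|\sum_{t=1}^md_t|=o(\sqrt m)$. Burkholder's (1973) weak type inequality states that
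\[
\P\Big(\sum_{t=1}^md_t^2>\lambda^2\Big)\le\frac3\lambda\,\E\Big|\sum_{t=1}^md_t\Big| .
\]
Hence $m^{-1}\sum_{t=1}^m\min\{d_t^2,1\}\to0$ in probability and in mean, so $d_t=0$ almost surely. As $\eta_t$ is an integer, $U_t=e^{2\pi\mathrm i\chi_t}$ satisfies $U_t=e^{2\pi\mathrm iv}U_{t-1}$. Since $0<v<1$, this gives $\E U_0=0$ and $|\E U_t\overline{U_0}|=1$ for all $t$. But a $\beta$-mixing sequence is mixing in the ergodic sense, which forces $\E U_t\overline{U_0}\to0$. This contradiction and compactness show that $\Var N(v)\ge cm$ for $m\ge m_0$ and $v\in I$.

\emph{The characteristic function.} Write $\varphi_m(\omega)=\E e^{\mathrm i\omega N(v)}$, and let $Z$ be the difference of two independent copies of $N(v)$. By the variance bound and Lemma~\ref{lem:mom}(iii), there is $\epsilon\in(0,1)$ with $\E[Z^2\1\{Z^2\le m/\epsilon\}]\ge cm$. If $m\omega^2\le\epsilon$, the inequality $1-\cos x\ge x^2/3$ for $|x|\le1$ gives
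\[
|\varphi_m(\omega)|^2=\E\cos(\omega Z)\le1-cm\omega^2/3 .
\]
If $m\omega^2>\epsilon$, put $m'=\lfloor\epsilon/\omega^2\rfloor<m$. For small $\omega_0$ we have $m'\ge m_0$ and $m'\omega^2\ge\epsilon/2$. Apply Lemma~\ref{lem:couple}(i) at time $m'$ to obtain
\[
|\varphi_m(\omega)|\le|\varphi_{m'}(\omega)|+|\omega|\Lambda\le1-c\epsilon/12+\omega_0\Lambda .
\]
This is bounded away from one when $\omega_0$ is small enough. The two cases together prove the lemma.
\end{proof}

\end{document}
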